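\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def \SNR{{\mathrm{SNR}}}
\def \E{{\mathbb{E}}}
\def \cF{{\mathcal{F}}}
\def \cH{{\mathcal{H}}}
\def \cN{{\mathcal{N}}}

\title{Unbounded Gains from Adaptivity in Sparse Recovery with Bounded Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study exact support recovery of a $K$-sparse vector in $\{0,\pm1\}^N$ from $T$ linear measurements with Gaussian noise of variance $1/\SNR$, when no entry of the sensing matrix may exceed $1/\sqrt T$ in magnitude. Such a matrix cannot concentrate power on the support, and Aksoylar and Saligrama predicted that adaptivity then brings no gain. We show that the gain is unbounded. First, let $K\to\infty$, $K=N^{o(1)}$ and $\SNR=2(1+\epsilon)\ln N$ for a fixed small $\epsilon$. Nonadaptive designs asymptotically need $T/(K\ln N)\ge1/\epsilon$. We prove that the adaptive optimum is $1/\sqrt\epsilon$ up to a factor polylogarithmic in $1/\epsilon$, even if every entry must equal $\pm1/\sqrt T$. Second, let $K\le T=O(K)$ and $\ln^3N\le K\le N^{1-\Omega(1)}$. We prove that the optimal adaptive SNR is $\Theta((N/K)^{2K/T}/\ln N)$, a factor $\Omega(\ln N)$ below what nonadaptive designs need.
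\end{abstract}

\section{Introduction}

Adaptive measurements improve compressive sensing (CS) when the total power of the sensing matrix is constrained, because power can be moved to the coordinates that are likely to be in the support. Aksoylar and Saligrama \cite{AS} proved a mutual information lower bound for general adaptive sparse recovery and conjectured that constraints of this kind are the only source of adaptive gains. For linear CS, they stated that no improvement is possible once the power of each entry is constrained separately. The strictest case is a matrix of signs, in which every coordinate receives the same power in every measurement.

In this work we show that this prediction fails, and we quantify by how much. We use the model of \cite{AS}, with $K$ coefficients $\pm1$ among $N$ coordinates, $T$ measurements and noise variance $1/\SNR$, and we bound every entry by $1/\sqrt T$. Let
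\begin{equation}\label{eq:LR}
L=\ln\lfloor N/K\rfloor,\qquad R=KL/T,
\end{equation}
so that $R$ is roughly the number of nats that a measurement has to deliver. We first obtain a finite-sample lower bound for all adaptive designs, whose leading term is
\begin{equation}\label{eq:sinh}
\SNR\ge 2L\left(\frac{\sinh R}{R}\right)^2 .
\end{equation}
The nonadaptive counterpart is $L(e^{2R}-1)/R$.

We then construct designs with bounded entries that approach \eqref{eq:sinh} for small and for large $R$. Our main result, Theorem \ref{thm:low}, concerns $K\to\infty$, $K=N^{o(1)}$ and an SNR that exceeds the minimum $2\ln N$ by a fixed factor $1+\epsilon$. There, adaptive sign matrices reduce $T/(K\ln N)$ from at least $1/\epsilon$ to $O(\epsilon^{-1/2}\ln^{11}(1/\epsilon))$, and the exponent $1/2$ is optimal. Theorem \ref{thm:high} concerns $R\to\infty$, $T\ge K$ and $R^3\le K\le N^{1-\Omega(1)}$. There, bounded real entries attain \eqref{eq:sinh} up to a constant factor. For $T=\Theta(K)$ this saves a factor of order $\ln N$ in SNR.

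Most work on adaptive CS constrains the norms of the rows or their total power, both for algorithms \cite{IPW,MN} and for lower bounds \cite{ACD,Castro}. These algorithms gain by shrinking the set of measured coordinates. Rows restricted to a given ensemble are studied in \cite{DMNW}, and order-wise bounds for $0/1$ matrices with Gaussian noise are given in \cite{LSLM}.

The closest earlier work is on the Gaussian multiple-access channel, whose connection to support recovery is developed in \cite{JKR}. With feedback, a fixed number of users and equal \emph{average} powers, its sum capacity is achieved by the linear codes of Ozarow and Kramer \cite{Oz,Kr02}, as proved in general by Sula, Gastpar and Kramer \cite{SGK}. Kramer \cite{Kr21} studied the limit of many users and found an unbounded power gain. The expression in \eqref{eq:sinh} is that limit in our notation. Our lower bound adds a short proof that remains valid when $K$ is comparable to $T$. The linear codes have unbounded Gaussian inputs, and clipping them either wastes power or creates interference. Our main contribution is the two constructions. We know of no earlier result that obtains either gain under an amplitude constraint.

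Both constructions use the fact that an entrywise bound limits the power of the entries on the support but leaves their correlation free. An adaptive design can steer this correlation before it knows the support.

\section{A Framework for Bounded Sensing}

Let $\beta\in\{0,\pm1\}^N$ have a uniformly random support $S$ of size $K\le N/2$ and independent uniform signs. We multiply the model of \cite{AS} by $\sqrt\SNR$, so that
\[ Y^{(t)}=\langle X^{(t)},\beta\rangle+W^{(t)},\qquad t=1,\ldots,T, \]
with IID noise $W^{(t)}\sim\cN(0,1)$. A design may use randomness that is independent of $\beta$ and the noise. In an \emph{adaptive} design, $X^{(t)}$ may also depend on earlier observations. A design is \emph{bounded} if, for all $t$ and $j$,
\[ |X^{(t)}_j|\le\sqrt P,\qquad P=\SNR/T, \]
and it is a \emph{sign design} if equality always holds. We write $P_e$ for the probability that the decoder does not output $S$. A sequence of designs is \emph{reliable} if $P_e\to0$ as $N\to\infty$. Information is measured in nats, and $c,C$ denote positive absolute constants that may change between statements.

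For lower bounds we use the following \emph{block prior}. One can generate $\beta$ by drawing $K$ disjoint blocks of $\lfloor N/K\rfloor$ columns, a sign for each block, and a uniform position $U_k$ in block $k$. Some choice of blocks and signs has conditional error probability at most $P_e$, and we fix it. The unknown $U=(U_1,\ldots,U_K)$ then has independent components of entropy $L$.

We record the standard nonadaptive bounds for comparison.

\begin{theorem}[Nonadaptive lower bound]\label{thm:non}
Every nonadaptive bounded design satisfies
\begin{equation}\label{eq:fano}
(1-P_e)KL-\ln2\le\tfrac T2\ln(1+KP).
\end{equation}
If $P_e\le1/2$, it also satisfies
\begin{equation}\label{eq:vol}
KL-\ln4\le\tfrac T2\ln\big(4e(1+KP)\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Given the matrix, each $Y^{(t)}$ has variance at most $1+KP$ under the block prior. The Gaussian entropy bound and Fano's inequality give \eqref{eq:fano}. With probability at least $3/4$, the observation vector lies in a fixed ball of squared radius $4T(1+KP)$. This ball has volume at most $(8\pi e(1+KP))^{T/2}$, and the noise density is at most $(2\pi)^{-T/2}$. Hence $1-P_e\le\frac14+e^{-KL}(4e(1+KP))^{T/2}$, which gives \eqref{eq:vol}.
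\end{IEEEproof}

\section{A Lower Bound for Adaptive Designs}

The next bound needs only a constraint on the energy of each column, which every bounded design satisfies.

\begin{theorem}[Adaptive lower bound]\label{thm:LB}
Suppose that $\sum_t\E[(X_j^{(t)})^2\,|\,\beta]\le\SNR$ for all $j$ and $\beta$. Let $\delta=T^{-1/3}$. If $R\ge2\delta$ and $P_e\le1-3\delta$, then
\[ \SNR\ge2L\,(1-P_e-3\delta)^2\left(\frac{\sinh(R-2\delta)}{R}\right)^2 . \]
\end{theorem}

A strong observation must be correlated with the individual terms that make it up, so it reveals information about individual positions $U_k$. Each position has only $L$ nats to reveal. This is a form of the dependence balance idea of Hekstra and Willems \cite{HW}. We make it quantitative by transforming each observation into a Gaussian variable. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}\label{lem:gauss}
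Let $Y=Z+W$, where $Z$ takes finitely many values and $W\sim\cN(0,1)$ is independent of $Z$. Let $f$ and $F$ be the density and distribution function of $Y$. Put $\psi=\Phi^{-1}\circ F$, $G=\psi(Y)$ and $\eta=-\ln\psi'(Y)$. Then $G\sim\cN(0,1)$, $\eta\ge0$, and
\[ \ln\frac{\phi(W)}{f(Y)}=\eta+\frac{G^2-W^2}2,\qquad \E[ZG]=2\,\E\sinh\eta . \]
\end{lemma}

\begin{IEEEproof}
The law of $G$ is immediate, and the first identity follows from $f=\phi(\psi)\psi'$. The function $h=\phi\circ\Phi^{-1}$ is concave because $h''=-1/h$. Thus
\[ f(y)=\E\,h(\Phi(y-Z))\le h(F(y))=\phi(\psi(y)), \]
so $\psi'\le1$, a fact familiar from Gaussian isoperimetry \cite{BL}. The map $\psi$ is increasing and $\psi(y)-y$ is bounded. Gaussian integration by parts in $W$ gives $\E[WG]=\E e^{-\eta}$. Integration by parts in $G$, with $Y=\psi^{-1}(G)$, gives $\E[YG]=\E e^{\eta}$. Subtracting proves the second identity.
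\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:LB}]
Use the block prior, and let $\cF_t$ consist of the design's randomness and the first $t$ observations. The signal at time $t$ is $Z_t=\sum_kV_{t,k}$, where $V_{t,k}=\beta_{U_k}X^{(t)}_{U_k}$ is a function of $U_k$ and $\cF_{t-1}$. Apply Lemma \ref{lem:gauss} conditionally on $\cF_{t-1}$ to obtain $G_t$ and $\eta_t$. The $G_t$ are IID standard normal.

Let $\mu_{t,k}=\E[G_t|U_k,\cF_{t-1}]$. A law with mean $\mu$ has divergence at least $\mu^2/2$ from $\cN(0,1)$. Therefore
\[ \sum_t\E\mu_{t,k}^2\le2\sum_tI(U_k;Y^{(t)}|\cF_{t-1})\le2L . \]
Since $\sum_{t,k}\E V_{t,k}^2\le K\,\SNR$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
2\sum_t\E\sinh\eta_t=\sum_{t,k}\E[V_{t,k}\mu_{t,k}]\le K\sqrt{2L\,\SNR}.
\end{equation}

Let $\rho$ be the posterior probability of the true $U$ given $\cF_T$. Bayes' rule and Lemma \ref{lem:gauss} give
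\[ KL+\ln\rho=\sum_t\eta_t+\frac12\sum_t\big(G_t^2-(W^{(t)})^2\big). \]
The probability that the decoder is correct while $\rho<e^{-\delta T}$ is at most $e^{-\delta T}\le\delta$. The last term is the difference of two variables with equal means and variances $T/2$. Its variance is thus at most $2T$, and it exceeds $\delta T$ with probability at most $2\delta$. So $\sum_t\eta_t\ge T(R-2\delta)$ with probability at least $1-P_e-3\delta$.

Since $\sinh$ is nonnegative and convex on $[0,\infty)$, the left side of \eqref{eq:key} is at least $2T(1-P_e-3\delta)\sinh(R-2\delta)$. Substituting $T=KL/R$ completes the proof.
\end{IEEEproof}

\section{Applications}

We now construct designs that approach Theorem \ref{thm:LB}, first for small $R$ and then for large $R$. Both begin by splitting the columns at random into \emph{buckets} whose sizes differ by at most one. A bucket holding one support element acts as a \emph{user}, whose message is the position of that element. If its sign is known, we can make the user contribute any function of its message to a measurement, by writing the values of that function, times the sign, in the columns of the bucket. We may also add \emph{dummy} users, whose contributions the decoder simulates. Other notation is local to each subsection.

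\subsection{Sign Matrices Near the Minimum SNR}

For $K=o(N)$, the bound of \cite{AS} with all but one support element revealed shows that reliable bounded designs need $\SNR\ge(2-o(1))\ln N$. We ask how many measurements are needed just above this value.

\begin{theorem}\label{thm:low}
Fix $0<\epsilon\le1/2$. Let $K\to\infty$, $\ln K=o(\ln N)$ and $\SNR=2(1+\epsilon)\ln N$.
\begin{enumerate}
\item[(a)] Reliable nonadaptive bounded designs need $T\ge(1-o(1))\,\epsilon^{-1}K\ln N$.
\item[(b)] Reliable adaptive bounded designs need $T\ge(1-o(1))\,(3\epsilon)^{-1/2}K\ln N$.
\item[(c)] There are reliable adaptive sign designs with $T\le C\epsilon^{-1/2}\ln^{11}(1/\epsilon)\,K\ln N$.
\end{enumerate}
\end{theorem}

Part (c) must reconcile two requirements. Each user's next sign should be nearly unbiased under its posterior, as in Horstein's scheme \cite{Hor}. The sign sequences of different users should also be nearly orthogonal, whatever their messages are. We meet both by drawing each row at random, with a covariance that pulls the accumulated cross-correlations back to zero. A restoring drift of this kind is used for vector balancing in \cite{ALS}.

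Consider a \emph{team} of $g$ users, where $g$ is large, and set
\begin{gather*}
\lambda=\ln g,\qquad m=\lceil\lambda^3\rceil,\qquad d=m\lceil\lambda\rceil,\\
p=g^{-2},\qquad n=\lfloor g^2/\lambda^2\rfloor,\qquad \gamma=(gd^2\lambda^2)^{-1}.
\end{gather*}
The users hold independent symbols $U_k\in\{1,\ldots,d\}$ with law $\pi(u)\propto(1-1/m)^u$. In step $t$, a \emph{strategy} chooses vectors $f_{t,k}\in\{\pm1\}^d$ using the past and fresh randomness, and observes
\begin{equation}\label{eq:team}
Y_t=\sqrt p\,\sum_{k=1}^gf_{t,k}(U_k)+W_t,\qquad W_t\sim\cN(0,1).
\end{equation}
Let $\cH_t$ consist of the vectors and observations up to step $t$.

\begin{lemma}\label{lem:team}
For all large $g$ there is a strategy such that, for every $k$,
\[ I(U_k;\cH_n)\ge\frac{np}2\left(1-\frac{C\lambda^{22}}{g^2}\right). \]
\end{lemma}

Each user has power $g^{-2}$ and faces interference of power about $1/g$. Treating it as noise would give a relative loss of order $1/g$, and the lemma nearly squares this loss.

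We need two rounding tools. The first is Krivine's sine transform \cite{Kri}. The second adapts list-sequential sampling \cite{BT} to the geometric prior $\pi$. Matrix norms are operator norms.

\begin{lemma}\label{lem:cov}
If $A$ is symmetric with zero diagonal and $\|A\|\le1/2$, there is a random sign vector $\sigma$ with $\E\sigma\sigma^\top=I+A$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa=\arcsin1$ and $A'_{ij}=\sin(\kappa A_{ij})$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|A'\|\le\sinh(\kappa/2)<1$. Take the signs of a centered Gaussian vector with covariance $I+A'$. For $i\ne j$ their correlation is $\arcsin(A'_{ij})/\kappa=A_{ij}$.
\end{IEEEproof}

Call a probability vector $q$ \emph{regular} if $\pi/2\le q\le2\pi$ entrywise.

\begin{lemma}\label{lem:round}
Let $g$ be large, let $q$ be regular, and let $x\in[-\frac12,\frac12]^d$ satisfy $\langle q,x\rangle=0$. There is a random $f\in\{\pm1\}^d$ with $\E f=x$ and $\E\langle q,f\rangle^2\le C/g^2$.
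\end{lemma}

\begin{IEEEproof}
Let $Q_u=\sum_{v>u}q(v)$. For $u\le d-m$, regularity and $(1-1/m)^m\ge1/4$ give $q(u)/Q_u\le16/m$. Also $Q_{d-m}\le2(1-1/m)^{d-m}\le2e/g$.

Start with $y_0=0$. For $u=1,\ldots,d$, draw the sign $f(u)$ with conditional mean $x(u)+y_{u-1}$. If $u\le d-m$ and $|y_{u-1}|\le1/4$, set
\[ y_u=y_{u-1}-\frac{q(u)}{Q_u}\big(f(u)-x(u)-y_{u-1}\big). \]
Otherwise set $y_u=y_{u-1}$. The increments are at most $32/m\le1/4$ in magnitude, so $|y_u|\le1/2$ and the draws are well defined. Since $y$ is a martingale, $\E f=x$. By Azuma's inequality, $|y_d|>1/4$ has probability at most $2e^{-cm^2/d}\le g^{-2}$.

If $|y_d|\le1/4$, all of the first $d-m$ updates take place. Each of them preserves the identity
\[ \sum_{v\le u}q(v)f(v)+\sum_{v>u}q(v)\big(x(v)+y_u\big)=0 . \]
Taking $u=d-m$ gives $|\langle q,f\rangle|\le2Q_{d-m}\le4e/g$. In the remaining case we use $|\langle q,f\rangle|\le1$.
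\end{IEEEproof}

We also use the matrix Freedman inequality \cite{Tropp}. If $\xi_i$ are symmetric $D\times D$ martingale differences with $\|\xi_i\|\le b$ and $\|\sum_i\E[\xi_i^2|\text{past}]\|\le v$ almost surely, then
\begin{equation}\label{eq:freed}
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge z\Big)\le2D\exp\Big(\frac{-z^2}{2v+2bz/3}\Big).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:team}]
Call a probability \emph{negligible} if it is $O(e^{-c\lambda^2})$, and hence smaller than every power of $1/g$.

\emph{The strategy.} Let $\bar f_{t,k}$ be the arithmetic mean of the entries of $f_{t,k}$. Put $a_{t,k}=f_{t,k}-\bar f_{t,k}\mathbf1=\Pi f_{t,k}$, where $\Pi$ is the orthogonal projection onto $\mathbf1^\perp$. Put
\[ \tilde Y_t=Y_t-\sqrt p\sum_k\bar f_{t,k}=\sqrt p\sum_ka_{t,k}(U_k)+W_t . \]
The strategy maintains probability vectors
\[ q_{t,k}(u)\propto\pi(u)\exp\sum_{i\le t}\Big(\sqrt p\,\tilde Y_ia_{i,k}(u)-\frac p2a_{i,k}(u)^2\Big). \]
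It also maintains the $gd\times gd$ matrix $\Gamma_t=\sum_{i\le t}\Delta_i$, where $\Delta_i$ has blocks $a_{i,k}a_{i,l}^\top$ for $k\ne l$ and zero diagonal blocks.

In step $t$, let $A_t=-16\gamma\Gamma_{t-1}$ if $\|\Gamma_{t-1}\|\le1/(32\gamma)$, and $A_t=0$ otherwise. Draw $\sigma=(\sigma_1,\ldots,\sigma_g)\in\{\pm1\}^{gd}$ from Lemma \ref{lem:cov} with $A=A_t$, and set
\[ x_k=\tfrac14\big(\sigma_k-\langle q_{t-1,k},\sigma_k\rangle\mathbf1\big). \]
Given $\sigma$, draw the vectors $f_{t,k}$ independently with means $x_k$. Use Lemma \ref{lem:round} if $q_{t-1,k}$ is regular, and independent coordinates otherwise.

\emph{The matrix $\Gamma_t$ stays small.} We have $\Pi x_k=\Pi\sigma_k/4$, and multiplication by $\Pi$ on either side fixes every block of $A_t$. Hence $\E[\Delta_t|\cH_{t-1}]=A_t/16$. Define
\[ \xi_t=\Delta_t-A_t/16,\qquad\tilde\Gamma_t=\sum_{i\le t}(1-\gamma)^{t-i}\xi_i . \]
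Then $\Gamma_t=\tilde\Gamma_t$ up to and including the first time at which the norm exceeds $1/(32\gamma)$.

Write $\Delta_t=aa^\top-\Lambda$, where $a$ concatenates the $a_{t,k}$ and $\Lambda$ is the block diagonal of $aa^\top$. We have $\|a\|^2\le gd$ and $\|\Lambda\|\le d$, so $\|\xi_t\|\le2gd$. Conditionally on $\cH_{t-1}$, we also have $\|\E aa^\top\|\le d+1/32$, and therefore
\[ \E\xi_t^2\preceq\E\Delta_t^2\preceq2gd\,\E aa^\top+2d^2I\preceq6gd^2I . \]
Apply \eqref{eq:freed} to $\tilde\Gamma_t$ with $v=6gd^2/\gamma$ and $z=1/(32\gamma)$. The exponent is at most $-c\lambda^2$. A union bound shows that, except with negligible probability,
\begin{equation}\label{eq:small}
\|\Gamma_t\|\le1/(32\gamma)\quad\text{for all }t\le n.
\end{equation}

\emph{The vectors $q_{t,k}$ track the posterior.} Let $r_{t,k}$ be the law of $U_k$ given $\cH_t$ and the other symbols $U_{-k}$. Expanding the Gaussian likelihood of the $\tilde Y_i$ gives
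\begin{gather*}
r_{t,k}(u)\propto q_{t,k}(u)\,e^{-B_{t,k}(u)},\\
B_{t,k}(u)=p\sum_{l\ne k}\Gamma_t\big((k,u),(l,U_l)\big).
\end{gather*}
The vector $B_t$ is $p\Gamma_t$ applied to a $0/1$ vector with $g$ ones. Under \eqref{eq:small}, therefore,
\begin{equation}\label{eq:B}
\sum_k\|B_{t,k}\|_\infty^2\le p^2g/\gamma^2\le C\lambda^{20}/g .
\end{equation}
We always have $\|B_{t,k}\|_\infty\le4pgn\le4g$, so the final bound in \eqref{eq:B} also holds in expectation.

Omit the subscripts and let $\chi(s)=\ln\sum_uq(u)e^{-sB(u)}$. Since $\chi''(s)$ is the variance of $B$ under a tilted law,
\begin{equation}\label{eq:KL}
D(r\|q)=\int_0^1s\chi''(s)\,ds\le\tfrac12\|B\|_\infty^2 .
\end{equation}
By Pinsker's inequality, $\|r-q\|_1\le\|B\|_\infty$.

Next, \eqref{eq:team} and $f_{i,k}(u)^2=1$ show that, up to a term not depending on $u$, $\ln(r_{t,k}(u)/\pi(u))$ equals
\[ p\sum_{i\le t}f_{i,k}(u)f_{i,k}(U_k)+\sqrt p\sum_{i\le t}f_{i,k}(u)W_i . \]
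The first term has magnitude at most $np\le\lambda^{-2}$. The second has law $\cN(0,tp)$, because each sign is chosen before its noise variable. Except with negligible probability, it has magnitude at most $1/10$ for all $t,k,u$. Also $\|B_{t,k}\|_\infty=o(1)$ under \eqref{eq:B}. Thus all $q_{t,k}$ are regular except with negligible probability.

\emph{The information.} Let $V$ be a random sign with mean $\mu$, let $V'$ be an independent copy, and let $Y=\sqrt pV+W$. Then
\begin{align*}
I(V;Y)&=\tfrac p2(1-\mu^2)-D\big(P_Y\,\|\,\cN(\sqrt p\mu,1)\big)\\
&\ge\tfrac p2(1-\mu^2)-p^2 .
\end{align*}
Here we bounded the divergence by the chi-square divergence, which is $\E e^{p(V-\mu)(V'-\mu)}-1\le p^2$.

Given $U_{-k}$, the past and the vectors of step $t$, user $k$ sees this channel with $\mu_{t,k}=\langle r_{t-1,k},f_{t,k}\rangle$. We have
\[ |\mu_{t,k}|\le|\langle q_{t-1,k},f_{t,k}\rangle|+\|B_{t-1,k}\|_\infty . \]
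Lemma \ref{lem:round} and \eqref{eq:B} give $\sum_k\E\mu_{t,k}^2\le C\lambda^{20}/g$. By the chain rule,
\[ \sum_kI(U_k;\cH_n|U_{-k})\ge\frac{gnp}2\Big(1-\frac{C\lambda^{20}}{g^2}\Big). \]
Finally, $q_{n,k}$ is a function of $\cH_n$, so
\begin{align*}
H(U_k|\cH_n)&\le-\E\ln q_{n,k}(U_k)\\
&=H(U_k|\cH_n,U_{-k})+\E D(r_{n,k}\|q_{n,k}).
\end{align*}
By \eqref{eq:B} and \eqref{eq:KL}, removing the conditioning on $U_{-k}$ costs at most $C\lambda^{20}/g$ in total. This is a fraction $O(\lambda^{22}/g^2)$ of $gnp/2$. The strategy is symmetric in the users, so the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
Here $L=(1-o(1))\ln N$, so $KP=2(1+\epsilon+o(1))R$. By \eqref{eq:fano}, $KP\ge e^{2R'}-1\ge2R'(1+R')$ for some $R'=(1-o(1))R$. Hence $R\le\epsilon+o(1)$, which is (a).

For (b), suppose that $R\ge R_0>\sqrt{3\epsilon}$ along a subsequence. Append zero rows so that $R\to R_0$. This preserves the column energies and ensures $T\to\infty$. Theorem \ref{thm:LB} gives $1+\epsilon\ge(\sinh R_0/R_0)^2\ge1+R_0^2/3$, a contradiction.

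For (c), fix $g=\lceil C\epsilon^{-1/2}\ln^{11}(1/\epsilon)\rceil$, with $C$ so large that Lemma \ref{lem:team} gives
\[ I_1:=I(U_1;\cH_n)\ge(1-\epsilon/4)\,np/2 . \]
Take $T=\lfloor gK\,\SNR\rfloor$, so that $P\ge1/(gK)$. All entries not specified below are $+\sqrt P$.

\emph{Finding the users.} Use $K^3$ buckets. With probability $1-O(1/K)$, no two support elements share one. In each of $T_0=\lceil32(g+1)K\ln K\rceil$ measurements, give all columns of a bucket a common entry $\pm\sqrt P$, with independent uniform signs. Correlate the observations with the signs of a bucket and divide by $T_0\sqrt P$. This estimates the sum of $\beta$ over the bucket, with a sub-Gaussian error of variance parameter at most $(K+1/P)/T_0\le1/(32\ln K)$. Rounding recovers all the sums with probability $1-O(1/K)$. We then know the $K$ users and their signs, and $T_0=o(T)$.

\emph{Running the teams.} By Paley's construction and the prime number theorem in arithmetic progressions, there is a Hadamard matrix $H$ of order $J$ with $K/g\le J=(1+o(1))K/g$. Add dummy users and form $J$ teams. One step of all teams takes $J$ measurements: in the $\tau$-th, the signs of team $j$ are multiplied by $\sqrt PH_{\tau j}$. Applying $H^\top/\sqrt J$ to the observations gives independent copies of \eqref{eq:team} with $PJ\ge p$ in place of $p$. The decoder rescales and adds noise to obtain exactly $p$.

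Give every column an independent codeword of $D=\lceil(1+\epsilon/4)\ln N/I_1\rceil$ IID symbols from $\pi$. Run the strategy $D$ times, using the $i$-th symbols in run $i$. Since $\epsilon\le1/2$, the number of measurements is
\[ JnD\le(1+o(1))\frac{1+\epsilon/4}{1-\epsilon/4}\,2gK\ln N\le T-T_0 \]
for large $N$.

\emph{Decoding.} For each user, the pairs of true symbol and team transcript are IID over the runs. Their information density $\imath$ has mean $I_1$, is bounded above, and satisfies $\E e^{-\imath}\le1$. Accept a column in the user's bucket if the information densities of its symbols sum to at least $(1+\epsilon/8)\ln N$. By Chernoff's bound, a true column is rejected with probability $N^{-\Omega_\epsilon(1)}=o(1/K)$. The codeword of any other column is independent of the transcripts, so by Markov's inequality it is accepted with probability at most $N^{-1-\epsilon/8}$. A union bound gives $P_e\to0$.
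\end{IEEEproof}

\subsection{Bounded Matrices with Few Measurements}

When $R$ is large, we fix $T$ and ask for the smallest SNR.

\begin{theorem}\label{thm:high}
Fix $\theta<1$. Let $R\to\infty$, $T\ge K$ and $R^3\le K\le N^\theta$.
\begin{enumerate}
\item[(a)] Reliable nonadaptive bounded designs need $\SNR\ge cLe^{2R}/R$.
\item[(b)] Reliable adaptive bounded designs need $\SNR\ge(\frac12-o(1))Le^{2R}/R^2$.
\item[(c)] There are reliable adaptive bounded designs whenever $\SNR\ge CLe^{2R}/R^2$.
\end{enumerate}
\end{theorem}

In the construction, the low digits of a measurement reveal sums of pairs of messages. After enough such sums, the message of any user in a group determines those of the others. Groups of sizes $1,2,4,\ldots$ can then add coherently and write about $\log_2R$ extra high digits into later measurements. Cooperation through messages learned from feedback goes back to Cover and Leung \cite{CL}, and decoding sums is the idea of compute-and-forward \cite{NG}.

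\begin{IEEEproof}
Part (a) follows from \eqref{eq:vol} and $\SNR=KP\cdot L/R$. Part (b) follows from Theorem \ref{thm:LB}. For (c) we may assume $P=Ce^{2R}/(KR)$ with $C\ge1$. Implicit constants below do not depend on $C$ or on the constant $C_1$ introduced later. Note that $R\le L$.

We use one fact about least squares. Take $T'$ rows with IID entries uniform on $[-\sqrt P,\sqrt P]$. A candidate that differs from the truth by $v$ fits the observations at least as well with probability at most
\begin{equation}\label{eq:pair}
\big(\E e^{-\langle X,v\rangle^2/8}\big)^{T'}\le(1+cP\|v\|_2^2)^{-T'/2}.
\end{equation}
Indeed, $\langle X,v\rangle$ is log-concave with variance $s^2=P\|v\|_2^2/3$, so its density is at most $1/s$ \cite{LV}. The expectation is then at most $s^{-1}\int_{-s/2}^{s/2}e^{-x^2/8}dx$. This is less than one for $s>0$, is $1-\Theta(s^2)$ near zero and is $O(1/s)$ at infinity, which gives \eqref{eq:pair}.

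\emph{Finding the users.} Use $KM$ buckets, where $M=\lceil R^5\rceil$. Measure the vector of bucket sums with
\[ T_0=\left\lceil\frac{K\ln(30M)}{R-4\ln R}\right\rceil=\frac{K\ln M}R+O(K/R) \]
random rows as above. Apply least squares over the integer vectors of $\ell_1$ norm at most $K$, of which there are at most $2^K\binom{KM+K}K\le(11M)^K$. Since $\ln(1+cPK/M)\ge2R-8\ln R$, \eqref{eq:pair} shows that at most $K/M$ sums are wrong, except with probability $(11/30)^K$.

Take the buckets with estimate $\pm1$ as users. There are at most $K$ of them. A user is \emph{good} if it holds exactly one support element and that element has the estimated sign. On average $O(K/M)$ support elements share a bucket. So, apart from the exceptional event, the expected numbers of users that are not good and of support elements outside good users are $O(K/M)$.

Label the columns of each bucket by distinct integers in $[0,2^{b-1})$, where $b\ln2=L-\ln M+O(1)$. In particular $b\ge R$. The label of a good user is that of its support element.

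\emph{Lanes.} A group of users is \emph{linked} if the sums of the labels of consecutive members are known. Every label in the group is then a known function of any one member's label.

Fix a width $a$ with $R\le a\le2R$, a depth $d\ge0$ and a prime $q\in(2^{a+1},2^{a+2})$. A \emph{lane} has $a$ slots and $d$ linked groups of sizes $1,2,\ldots,2^{d-1}$. Slot $i\in\{0,\ldots,a-1\}$ holds two users with labels $w_i,w_i'$, or one user, in which case $w_i'=0$. The lane will return all sums $w_i+w_i'$ and all labels in its groups.

Let $V=\sum_i2^{bi}w_i$ and $V'=\sum_i2^{bi}w_i'$. Each has $b$ digits in base $2^a$, denoted $V_t$ and $V_t'$, and each digit is a sum of functions of single labels. The digit sums determine $V+V'$, and hence every $w_i+w_i'<2^b$.

Let $h=\lceil(1+1/R)b\rceil$ and put $V_t=V_t'=0$ for $t>b$. By the Gilbert--Varshamov bound, there is a binary code of length $h$ with $2^b$ words that corrects $4h/2^R$ errors. Let $(c_{i,t})_{t\le h}$ encode the first label of the group of size $2^i$. In row $t\le h$, every member of this group contributes $qc_{i,t}$. Together with the slots, this defines integer rows with values
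\begin{equation}\label{eq:lane}
z_t=V_t+V_t'+q\sum_{i<d}2^ic_{i,t},\qquad t\le h .
\end{equation}
Append $\kappa=\lceil8h/a\rceil$ check rows. Each is an independent uniform linear combination of the first $h$ rows modulo $q$, with entries reduced to $\{0,\ldots,q-1\}$. The lane has $n=h+\kappa=(1+O(1/R))b$ rows, with entries at most $q$ in magnitude.

Suppose the rows are observed with IID $\cN(0,1/16)$ noise. Rounding leaves an integer error vector $\zeta$, independent of the random combinations. Each $|\zeta_t|$ is at most twice the magnitude of the noise, so $\E e^{|\zeta_t|}<1.6$ and $\Pr(\|\zeta\|_1>n)\le e^{-n/2}$. At most $8^n$ integer vectors have $\ell_1$ norm at most $n$. Two that differ modulo $q$ have the same check syndrome with probability at most $q^{-\kappa}\le16^{-n}$. So, except with probability $2e^{-n/2}$, we have $\|\zeta\|_1\le n$ and we learn $\zeta$ modulo $q$.

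This gives $z_t\bmod q=V_t+V_t'$, whatever bits the groups send. It also gives $z_t$ whenever $|\zeta_t|<q/2$, which fails for at most $2n/q\le4h/2^R$ indices. By \eqref{eq:lane}, the binary code then recovers the labels of the groups, provided they were all linked correctly.

\emph{Scheduling.} Use $r=\lceil\log_2R\rceil$ stages. Stage $j$ has $J_j=2^{j-1}J_1$ lanes, where
\[ J_1=\left\lceil\frac{K\ln2}{(R+C_1)(2^r-1)}\right\rceil . \]
Let $J=\sum_jJ_j$ and $\alpha_j=J_j/J$. The lanes of stage $j$ have width $a_j=\lfloor\frac12\log_2(PJ_j)\rfloor-6$, so
\begin{equation}\label{eq:width}
a_j\ln2=R-\ln R+\tfrac12\ln(C\alpha_j)+O(1).
\end{equation}
In particular $R\le a_j\le2R$. The depths are $d_1=0$ and $d_j=\lfloor\log_2(R/2)\rfloor$ for $j\ge2$.

The slots of stage $j$ link the groups of stage $j+1$. There are enough slots because $2^{d_{j+1}}J_{j+1}\le RJ_j\le a_jJ_j$. Each remaining slot reads a single user. The groups and the single users are all disjoint. Linking a group takes one slot fewer than its size, so the schedule serves $\sum_jJ_j(a_j+d_j)$ users. We have $\sum_j\alpha_j\ln(1/\alpha_j)=O(1)$ and $\alpha_1\ln R=o(1)$. By \eqref{eq:width}, the number served is at least
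\[ \frac J{\ln2}\Big(R+\tfrac12\ln C-O(1)\Big)\ge K \]
if $C$ is large in terms of $C_1$. Dummy users fill the spare places.

To execute stage $j$, stack the $t$-th rows of its $J_j$ lanes and multiply by $4\Omega$, where $\Omega$ is an orthogonal matrix with entries at most $\sqrt{2/J_j}$ in magnitude, such as the Hartley matrix. A user appears in at most two lanes of a stage. The resulting entries are therefore at most $8q\sqrt{2/J_j}\le\sqrt P$ in magnitude. Applying $\Omega^\top/4$ to the observations gives each lane the noise assumed above.

\emph{Errors.} Call a lane faulty if it involves a user that is not good, or if its noise removal fails. A faulty lane spoils $O(R^2)$ labels, since each of its $O(R)$ slots affects at most the $O(R)$ users in the groups of one later lane. Errors spread no further, because slot sums do not depend on the groups. Each user is in at most three lanes. The expected number of spoiled labels is thus $O(R^2K/M+R^2Je^{-R/2})=O(K/R^3)$. By Markov's inequality, the decoded labels and signs give an estimate $\hat\beta$ with $\|\beta-\hat\beta\|_1\le K/R^2$, with probability $1-o(1)$.

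Now take $T_1=\lceil T/R\rceil$ fresh uniform rows, subtract the contribution of $\hat\beta$, and apply least squares over integer vectors of $\ell_1$ norm at most $K/R^2$. A wrong candidate differs from $\beta-\hat\beta$ by a vector $v$ with $\|v\|_1=i\le i_0:=2K/R^2$. There are at most $(2N)^i$ such vectors, and $\|v\|_2^2\ge i$. Concavity gives $\ln(1+cPi)\ge(i/i_0)\ln(1+cPi_0)\ge iR/i_0$. By \eqref{eq:pair}, the error probability is at most $\sum_{i\ge1}(2Ne^{-LR/4})^i$. This tends to zero because $L\ge(1-\theta)\ln N-1$ and $R\to\infty$.

\emph{Counting measurements.} Since $K\ge R^3$, we have $J\le(1+O(1/R))K\ln2/(R+C_1)$. Using $K\le T$, the total number of measurements is at most
\[ \frac{K\ln M}R+\frac{K(L-\ln M)}{R+C_1}+O(T/R). \]
As $\ln M=o(L)$, this is at most $T-C_1T/(2R)+O(T/R)$, which is at most $T$ for a large absolute constant $C_1$.
\end{IEEEproof}

\section{Discussion}

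The argument in \cite{AS} against gains under entrywise constraints is that an optimal input distribution could be chosen in advance. Under the block prior, however, a row chosen in advance makes the $K$ contributions independent, while an adaptive row can correlate them. Theorem \ref{thm:LB} limits what such correlation can achieve. Theorems \ref{thm:low} and \ref{thm:high} show that bounded entries come within a polylogarithmic factor of this limit in one regime and within a constant factor in the other. The general mutual information bound of \cite{AS} is unaffected, since it allows correlated inputs.

The gain in $T$ in Theorem \ref{thm:low} is at a fixed SNR, that is, at a fixed energy per column, following the normalization of \cite{AS}. It is therefore consistent with the bounded gain in multiple-access capacity at a fixed power per symbol \cite{Kr21}.

Our results are asymptotic, and we have not optimized the power of $\ln(1/\epsilon)$ in Theorem \ref{thm:low}. It remains open whether this factor can be removed, what the behavior near the minimum SNR is when $K$ is a power of $N$, and whether bounded designs can attain the constant in \eqref{eq:sinh} at any fixed $R>0$.

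\begin{thebibliography}{99}

\bibitem{AS} C.~Aksoylar and V.~Saligrama, ``Information-theoretic bounds for adaptive sparse recovery,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1402.5731.

\bibitem{IPW} P.~Indyk, E.~Price, and D.~P. Woodruff, ``On the power of adaptivity in sparse recovery,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{MN} M.~L. Malloy and R.~D. Nowak, ``Near-optimal adaptive compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Castro} R.~M. Castro, ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation,'' \emph{Bernoulli}, vol.~20, 2014.

\bibitem{DMNW} M.~A. Davenport, A.~K. Massimino, D.~Needell, and T.~Woolf, ``Constrained adaptive sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.

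\bibitem{LSLM} T.~Li, N.~Sangwan, X.~Li, and A.~Mazumdar, ``The noisy quantitative group testing problem,'' arXiv:2601.11797, 2026.

\bibitem{JKR} Y.~Jin, Y.-H. Kim, and B.~D. Rao, ``Limits on support recovery of sparse signals via multiple-access communication techniques,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Oz} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{Kr02} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{SGK} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1811.09525.

\bibitem{Kr21} G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.

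\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{BL} D.~Bakry and M.~Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, vol.~123, 1996.

\bibitem{Hor} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, 1963.

\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney, ``Discrepancy minimization via a self-balancing walk,'' in \emph{Proc. ACM STOC}, 2021.

\bibitem{Kri} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Adv. Math.}, vol.~31, 1979.

\bibitem{BT} L.~Bondesson and D.~Thorburn, ``A list sequential sampling method suitable for real-time sampling,'' \emph{Scand. J. Statist.}, vol.~35, 2008.

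\bibitem{Tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.

\bibitem{CL} T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.

\end{thebibliography}

\end{document}
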